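# Difference-of-Convex Decompositions of Probability Functions: A Slope Condition and Generic Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many chance-constrained models contain an inequality $g(x,\xi)\le0$ in which $g$ is a difference of convex (DC) functions, jointly in the decision $x\in\mathbb R^n$ and the random vector $\xi\in\mathbb R^m$. Its probability is commonly handled through DC or polyhedral approximations. We show that in two general situations the probability function itself is DC. In the first, the density is locally Lipschitz, the convex components are Lipschitz in the random argument, and the gradient of $g$ in that argument is almost everywhere bounded away from zero near the zeros of $g$. Under an integrability condition, an average of Moreau envelopes then gives an explicit DC decomposition. In the second, no qualification condition is imposed. For a $C^2$ density, and under a growth condition that is automatic for compact support, $x\mapsto\mathbb P[g(x,\xi)\le c\cdot\xi+t]$ is DC for all $(c,t)$ outside a set of Hausdorff dimension at most $n+2$. This covers almost every $(c,t)$ when $m\ge n+2$. Both the dimension bound and the threshold are sharp. We give applications to unions of polyhedra, an energy management model, cutting-plane models and value-at-risk.

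**Keywords** Probability functions · Difference-of-convex · Moreau envelope · Genericity

**Mathematics Subject Classification** 90C15 · 90C26 · 49J52 · 26B25

## 1 Introduction

When a decision $x$ must be fixed before a random vector $\xi$ is observed, a common way to express safety is to require

$$\varphi(x):=\mathbb P[g(x,\xi)\le0]\ge p \tag{1}$$

for a prescribed level $p$; see [1]. Which optimality conditions and algorithms apply to (1) depends on the regularity of $\varphi$. This regularity is not simply inherited from the data. Even for a quadratic $g$ and a Gaussian $\xi$, the function $\varphi$ can fail to be locally Lipschitz.

This paper concerns constraints

$$g=g_1-g_2,\qquad g_1,g_2:X\times\mathbb R^m\to\mathbb R\ \text{ convex}, \tag{2}$$

where $X\subseteq\mathbb R^n$ is open and convex. The class is stable under finite maxima and minima, so it covers systems and disjunctions of inequalities. Our starting point is the work of van Ackooij, Javal and Pérez-Aros [2], who met such constraints in the following model.

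**Example 1.1** ([2, Section 5]) Over $\mathsf T$ periods, one chooses conventional generation $y_t$ and water releases $q_t$. Inflows, load and wind power are functions of a nondegenerate Gaussian vector $\xi\in\mathbb R^{3\mathsf T}$. With high probability one wants, for all $t=1,\dots,\mathsf T$,

$$\underline\ell_t\le\ell_0+\sum_{s\le t}(e^{\xi_s}-q_s)\le\bar\ell_t,\qquad \xi_{\mathsf T+t}-y_t-\varrho q_t-c_0\max\{\xi_{2\mathsf T+t},0\}^{\gamma}\le0,$$

where $\gamma>1$. Convex and concave functions of $\xi$ both occur, and the system has the form (2).

In [2] the convex components are replaced by cutting-plane models, which turns the event into a union of polyhedra. For elliptical distributions, under conditions on the tails and on the position of the mean, the resulting probability function is shown to be locally Lipschitz and its Clarke subdifferential is estimated. The non-polyhedral DC case is left open there.

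Let us recall some related work. Classical gradient formulæ require smooth, nondegenerate constraints [3]. The spherical-radial approach covers constraints that are convex in the random argument [4–6]. It has been extended to nonconvex quadratic forms [7] and to intersections of convex sets with complements of convex sets [8]. Consistency of first-order information under approximation of the constraint is studied in [9]. A second line of work approximates the indicator function by a DC function, so that DC programming can be used [10–12]. Cui, Liu and Pang [12] point out that the probability function itself need not be DC, even when it is continuous. The value-at-risk of a DC function is known to be DC when the distribution has finite support [13, 14].

We prove two results on the exact function $\varphi$. The first, Theorem 3.1, assumes that the density is locally Lipschitz, that $g_1,g_2$ are $L$-Lipschitz in the second argument $z$, and that $|\nabla_zg|\ge\sigma>0$ almost everywhere near the zeros of $g$. Under an integrability condition it gives an explicit convex function $\Psi$ such that $\Psi+\varphi$ and $\Psi-\varphi$ are convex. For a standard Gaussian $\xi$ and $\sigma\le 2L$, one may take

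$$\Psi(x)=\frac{70L\sqrt m}{\sigma^2}\;\mathbb E\Big[\min_{z\in\mathbb R^m}\Big\{\max\{g_1,g_2\}(x,z)+\frac{L\sqrt m}{2}\,\big|z-\sqrt{1+2/m}\,\xi\big|^2\Big\}\Big]. \tag{3}$$

Thus $\varphi=(\Psi+\varphi)-\Psi$ is an exact DC decomposition, in which $\Psi$ is a multiple of the expected value of a convex program. The hypothesis on the gradient allows $0$ to be a Clarke subgradient of $g(x,\cdot)$, as happens when polyhedra touch or collapse.

The second result, Theorem 4.1, has no qualification condition. It assumes a $C^2$ density and a growth condition, and states that

$$\varphi_{c,t}(x):=\mathbb P[g(x,\xi)\le c\cdot\xi+t] \tag{4}$$

is DC on all of $X$, unless $(c,t)\in\mathbb R^{m+1}$ lies in a set of Hausdorff dimension at most $n+2$. For $m\ge n+2$, almost every $\varphi_{c,t}$ is therefore locally Lipschitz, directionally differentiable at every point, and twice differentiable almost everywhere. The perturbation does not remove degenerate points. For $g=|z|^2-x_1$, every perturbed constraint has a zero at which its $z$-gradient vanishes. The theorem says that $\varphi_{c,t}$ is DC across such points as well. For $m\le n+1$, there are quadratic constraints for which no $\varphi_{c,t}$ is locally Lipschitz.

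Several of our tools come from earlier work. Control functions and an implicit function theorem for DC maps are developed in [15]. Moreau envelopes are used in [16] for a different purpose, namely to smooth the constraint. Integration by parts along the gradient is classical [3], and the determinant expansion in Lemma 3.2 is the one behind Steiner formulæ for Hessian measures [17]. The tiling in Section 4.1 is a functional version of the Macbeath-region coverings of [18, 19], arranged as for a slowly varying metric [20, Section 1.4]. Such coverings were applied to gradients of DC functions in [21]. Theorem 4.1 is analogous to exceptional-set estimates for projections of measures [22, 23].

Section 2 collects background material. Sections 3 and 4 prove the two main results, and Section 5 contains the applications.

Throughout, $n,m\ge1$, $d=n+m$ and $y=(x,z)\in\mathbb R^d$. We regard $\mathbb R^n$ and $\mathbb R^m$ as coordinate subspaces of $\mathbb R^d$. The closed unit ball is $\mathbb B$, the density of $\xi$ is $\rho$, and $\partial^{\mathrm C}$ is Clarke's subdifferential.

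## 2 Background Material

### 2.1 DC functions and their controls

Following [15], a convex function $\Psi:X\to\mathbb R$ *controls* $\varphi$ if $\Psi+\varphi$ and $\Psi-\varphi$ are convex. A function is DC if and only if it has a control. By Hartman's theorems [24], a locally DC function on $X$ is DC, and compositions of locally DC maps are locally DC.

Let $[\varphi]\in[0,\infty]$ be the infimum of the Lipschitz constants of the controls of $\varphi$. Adding controls that vanish at a common point shows that

$$\varphi=\sum_j\varphi_j\ \text{ pointwise}\quad\Longrightarrow\quad[\varphi]\le\sum_j[\varphi_j]. \tag{5}$$

**Definition 2.1** Let $Z\subseteq\mathbb R^m$ be convex. A function is *$(L,\Lambda)$-DC* on $X\times Z$ if it is the difference of two convex functions that are $L$-Lipschitz in $z$ and $\Lambda$-Lipschitz in $x$.

The maximum or minimum of $k$ such functions is $(kL,k\Lambda)$-DC, because $\max_i(f_i-h_i)=\max_i(f_i+\sum_{l\ne i}h_l)-\sum_lh_l$. If $Z$ is compact, the formula $\min_{z'\in Z}\{g_i(x,z')+L|z-z'|\}$ extends the components to $X\times\mathbb R^m$ with the same properties. Likewise, a convex Lipschitz function on a compact convex subset of $\mathbb R^d$ has a convex extension to $\mathbb R^d$ with the same Lipschitz constant.

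### 2.2 The slope condition

**Definition 2.2** Let $\sigma>0$. A locally Lipschitz function $g$ *has slope at least $\sigma$ at $y$* if $|\nabla_zg|\ge\sigma$ almost everywhere on some neighbourhood of $y$ in $\mathbb R^d$.

For instance, $|z|-x_1$ has slope at least $1$ everywhere. Two Lipschitz functions have the same gradient almost everywhere on the set where they agree. Hence a finite maximum or minimum has slope at least $\sigma$ at $y$ whenever all the functions active at $y$ do.

### 2.3 Gradients of bounded variation

The gradient of a convex function is locally bounded and locally of bounded variation, and its derivative is a measure with values in the positive semidefinite matrices [25, Section 6.3]. We use the following facts about a locally bounded $P\in BV_{\rm loc}(O;\mathbb R^d)$, where $O\subseteq\mathbb R^d$ is open. They are in [26, Lemma 3.76, Theorem 3.78, Corollary 3.80, Section 3.9 and Theorem 3.96].

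**(B1)** On its jump set $J$, the map $P$ has one-sided approximate limits $P^+\ne P^-$ with respect to a unit normal $\nu$. At $\mathcal H^{d-1}$-almost every other point it has an approximate limit $P^*$. On $J$ we put $P^*=(P^++P^-)/2$. The measure $DP$ vanishes on $\mathcal H^{d-1}$-null sets, and on $J$ it equals $(P^+-P^-)\otimes\nu\,\mathcal H^{d-1}$.

**(B2)** For a radial mollifier $\eta_\delta$, one has $\eta_\delta*P\to P^*$ at $\mathcal H^{d-1}$-almost every point as $\delta\to0$.

**(B3)** If $F$ is Lipschitz and $C^1$, then $F(P)\in BV_{\rm loc}$. Its derivative equals $\nabla F(P^*)DP$ off $J$, and $(F(P^+)-F(P^-))\otimes\nu\,\mathcal H^{d-1}$ on $J$.

### 2.4 Growth conditions

For $j\in\mathbb Z^m$ let $Z_j=j+[-1,1]^m$. Fix a smooth $\chi\ge0$, compactly supported in $(-1,1)^m$, with $\sum_j\chi(\cdot-j)=1$. Let $N_j^{(i)}$ be the essential supremum on $Z_j$ of $\rho$ and of the norms of its derivatives up to order $i$.

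**Definition 2.3** Let $\rho\in C^2$. The data satisfy the *growth condition of order $q$* if, for every closed ball $B\subset X$, there are common Lipschitz constants $L_j\ge1$ of $g_1,g_2$ on $B\times Z_j$ such that

$$\sum_{j\in\mathbb Z^m}(1+|j|)\,N_j^{(2)}L_j^{q}<\infty .$$

**Remark 2.1** The condition holds for every $q$ if $\rho$ has compact support, or if $\xi$ is Gaussian and $L_j$ grows at most exponentially. If $L_j=O(|j|^s)$, it holds for Student vectors with more than $1+sq$ degrees of freedom.

## 3 Constraints Satisfying the Slope Condition

In this section $g_1,g_2$ are as in (2) and $L$-Lipschitz in $z$. For $\lambda>0$ and a convex function $G$ on $X\times\mathbb R^m$, the partial Moreau envelope is

$$E_\lambda G(x,w)=\min_{z}\Big\{G(x,z)+\frac{|z-w|^2}{2\lambda}\Big\}.$$

It is convex in $x$. If $G$ is $L$-Lipschitz in $z$, the minimizer lies within $\lambda L$ of $w$.

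Fix a direction $u\in\mathbb R^n$, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. For $P\in\mathbb R^d$, write $a=P\cdot u$ and let $v\in\mathbb R^m$ be the $z$-component of $P$. Define vectors in $\mathbb R^d$ by

$$\tau_i(P)=v_iu-ae_i,\qquad F(P)=au-\frac{a^2v}{|v|^2}\quad(v\ne0).$$

All of them are orthogonal to $P$. We write $S[\tau]=\tau^{\mathsf T}S\tau$. With $Q=D^2(g_1+g_2)$, put

$$\mu_u=\sum_{i=1}^mQ\big[\tau_i((\nabla g)^*)\big].$$

By (B1), this is a well-defined nonnegative Radon measure. We will use it to bound second derivatives of the probability function from above, and those of an averaged envelope from below.

### 3.1 A vector field tangent to the level sets

**Lemma 3.1** *If $|\nabla_zg|\ge\sigma$ almost everywhere on an open set $O$, then $F(\nabla g)\in BV_{\rm loc}(O;\mathbb R^d)$ and*

$$|\operatorname{div}F(\nabla g)|\le\sigma^{-2}\mu_u\quad\text{as measures on }O .$$

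*Proof* The statement is local, so we may assume that $P=\nabla g$ takes its values in a compact subset of $\{|v|\ge\sigma\}$. So do $P^\pm$ on $J$ and $P^*$ off $J$. After modifying $F$ away from this compact set, (B3) applies. We will use that $-Q\preceq D^2g\preceq Q$.

*Off the jump set.* The Jacobian of $v\mapsto v/|v|^2$ is $-R$, where $R=|v|^{-2}(2vv^{\mathsf T}/|v|^2-I)$. Since $Rv=v/|v|^2$ and $v^{\mathsf T}Rv=1$, every symmetric matrix $S$ satisfies

$$\operatorname{tr}(\nabla F(P)S)=S[u]-2a\,\frac{u^{\mathsf T}Sv}{|v|^2}+a^2\sum_{i,l}R_{il}\,e_i^{\mathsf T}Se_l=\sum_{i,l}R_{il}\,\tau_i^{\mathsf T}S\tau_l .$$

The eigenvalues of $R$ are $\pm|v|^{-2}$. Diagonalizing $R$, the last sum becomes $|v|^{-2}\sum_i\pm S[\tau_i']$, where $(\tau_i')$ arises from $(\tau_i)$ by an orthogonal $m\times m$ matrix. Such a change preserves $\sum_iQ[\tau_i]$. Applying this to the densities of $D^2g$ and $Q$ with respect to $|Q|$ proves the inequality off $J$.

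*On the jump set.* As $D^2g$ is symmetric, $P^+-P^-=s\nu$ for a scalar $s\ne0$. Let $(a,v)$ and $(a',v')$ correspond to $P^+$ and $P^-$. The density of $\operatorname{div}F(P)$ with respect to $\mathcal H^{d-1}$ is $N/s$, where

$$N=(F(P^+)-F(P^-))\cdot(P^+-P^-)=\Big(\frac{a^2}{|v|^2}+\frac{a'^2}{|v'|^2}\Big)v\cdot v'-2aa' .$$

Put $\alpha=a/|v|$, $\alpha'=a'/|v'|$ and $\gamma=v\cdot v'/(|v||v'|)$. Then

$$\alpha^2+\alpha'^2-2\alpha\alpha'\gamma\ \pm\ \big((\alpha^2+\alpha'^2)\gamma-2\alpha\alpha'\big)=(1\pm\gamma)(\alpha\mp\alpha')^2\ge0 .$$

Multiplying by $|v||v'|$ gives

$$|N|\le\frac{|av'-a'v|^2}{|v||v'|}\le\sigma^{-2}|av'-a'v|^2 .$$

On the other hand, $\tau_i(P^*)\cdot(P^+-P^-)=av_i'-a'v_i$. Since $D^2g=s\,\nu\otimes\nu\,\mathcal H^{d-1}$ on $J$, we have there

$$\mu_u\ge\sum_i\big|D^2g[\tau_i(P^*)]\big|=\frac{|av'-a'v|^2}{|s|}\,\mathcal H^{d-1}.$$

This proves the inequality on $J$. □

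### 3.2 Studying the averaged Moreau envelope

Let $k\ge0$ be a smooth, compactly supported function on $\mathbb R$ with $\int k=1$. Put

$$K(s)=\int_{-\infty}^sk,\qquad\kappa=6kK(1-K),\qquad G_k=\int\max\{g_1-s,g_2\}\,k(s)\,ds .$$

Then $\int\kappa=1$ and $0\le\kappa\le\frac32k$. The function $G_k$ is convex and $L$-Lipschitz in $z$. For a continuous weight $\omega\ge0$ on $\mathbb R^m$, we write

$$\omega_-(z)=\min_{|w-z|\le\lambda L}\omega(w).$$

**Lemma 3.2** *Let $\omega$ have compact support, and let $\Psi_k(x)=\int E_\lambda G_k(x,w)\,\omega(w)\,dw$. For every nonnegative $\zeta\in C_c^\infty(X)$,*

$$\int\Psi_k\,\partial_u^2\zeta\,dx\ \ge\ \int\zeta\,\omega_-\,k(g)\,(\partial_ug)^2\,dy+\frac\lambda6\int\zeta\,\omega_-\,\kappa(g)\,d\mu_u . \tag{6}$$

*Proof* Suppose first that $g_1,g_2$ are smooth, and write $G=G_k$. For fixed $x$, the map $z\mapsto w=z+\lambda\nabla_zG(x,z)$ is a diffeomorphism of $\mathbb R^m$ with $|w-z|\le\lambda L$. Its inverse gives the minimizer in $E_\lambda G(x,w)$. Differentiating $\partial_uE_\lambda G(x,w)=\partial_uG(x,z)$ at fixed $w$ yields

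$$\partial_u^2E_\lambda G(x,w)=G_{uu}-\lambda\,G_{zu}^{\mathsf T}(I+\lambda G_{zz})^{-1}G_{zu}.$$

Multiplied by the Jacobian $\det(I+\lambda G_{zz})$, this becomes

$$\det\begin{pmatrix}G_{uu}&\sqrt\lambda\,G_{zu}^{\mathsf T}\\ \sqrt\lambda\,G_{zu}&I+\lambda G_{zz}\end{pmatrix}\ \ge\ G_{uu}+\lambda\sum_{i}\big(G_{uu}G_{z_iz_i}-G_{uz_i}^2\big).$$

Indeed, the determinant is a polynomial in $\lambda$ whose coefficients are sums of principal minors of a positive semidefinite matrix, and we have kept its first two terms.

Now $D^2G=S+k(g)\,\nabla g\otimes\nabla g$, where

$$S=K(g)D^2g_1+(1-K(g))D^2g_2\succeq K(g)(1-K(g))\,Q .$$

Hence $G_{uu}\ge k(g)(\partial_ug)^2$, and

$$G_{uu}G_{z_iz_i}-G_{uz_i}^2=S[u]S[e_i]-(u^{\mathsf T}Se_i)^2+k(g)\,S[\tau_i(\nabla g)]\ \ge\ \tfrac16\kappa(g)\,Q[\tau_i(\nabla g)].$$

Changing variables from $w$ to $z$ and using $\omega(w)\ge\omega_-(z)$ gives (6).

In general, apply the smooth case to $g_i^\delta=\eta_\delta*g_i$, with $\eta_\delta$ a nonnegative radial mollifier, and let $\delta\to0$. The left side of (6) and the first integral on the right converge by dominated convergence.

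For the last integral, fix $i$ and put $\tau^\delta=\tau_i(\nabla g^\delta)=\eta_\delta*\tau_i(\nabla g)$. The functions $h_\delta=\zeta\omega_-\kappa(g^\delta)$ converge uniformly to the continuous function $h=\zeta\omega_-\kappa(g)$. Their supports lie in a fixed compact set, near which $\tau^\delta$ is uniformly bounded. By Fubini's theorem and Jensen's inequality,

$$\int h_\delta\,(\eta_\delta*Q)[\tau^\delta]\,dy=\int h\;\eta_\delta*(\tau^\delta\otimes\tau^\delta):dQ+o(1)\ \ge\ \int h\,dQ[\eta_\delta*\tau^\delta]+o(1).$$

The kernel $\eta_\delta*\eta_\delta$ is again a radial mollifier. By (B1) and (B2), $\eta_\delta*\tau^\delta\to\tau_i((\nabla g)^*)$ at $|Q|$-almost every point. Dominated convergence and summation over $i$ complete the proof. □

### 3.3 Comparing the two estimates: an explicit decomposition

In the next theorem, $\rho$ need not have total mass one.

**Theorem 3.1** *Let $g_1,g_2$ be convex on $X\times\mathbb R^m$ and $L$-Lipschitz in $z$, and put $g=g_1-g_2$ and $G=\max\{g_1,g_2\}$. Let $\rho\ge0$ be integrable and locally Lipschitz. Assume that $g$ has slope at least $\sigma$ at each of its zeros in $X\times\operatorname{supp}\rho$. Let $\lambda>0$, and let $\omega\ge0$ be continuous with*

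$$\omega_-\ \ge\ \frac{6\rho}{\lambda\sigma^2}+\frac{2|\nabla\rho|}{\sigma}\quad\text{almost everywhere}. \tag{7}$$

*Fix $x_0\in X$ and assume that*

$$\Psi(x)=\int\big(E_\lambda G(x,w)-E_\lambda G(x_0,w)\big)\,\omega(w)\,dw \tag{8}$$

*converges absolutely for every $x\in X$. Then $\Psi$ controls*

$$\varphi(x)=\int_{\{z:\,g(x,z)\le0\}}\rho(z)\,dz .$$

*Proof* We first reduce to compact supports. Let $\chi_R(z)=\min\{1,(2-|z|/R)_+\}$, and replace $\rho$ by $\chi_R\rho$ and $\omega$ by $\chi_{2R+\lambda L}\,\omega$. For $R\ge\lambda\sigma/4$, condition (7) implies that the new pair satisfies

$$\omega_-\ge\frac{6\rho}{\lambda\sigma^2}\ \text{ everywhere},\qquad\omega_-\ge\frac{3|\nabla\rho|}{2\sigma}\ \text{ almost everywhere}. \tag{9}$$

As $R\to\infty$, the corresponding functions converge pointwise to $\varphi$ and $\Psi$. So it suffices to treat compactly supported $\rho,\omega$ that satisfy (9).

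Let $X'$ be an open ball with closure in $X$, and let $O$ be the open set of points at which $g$ has slope at least $\sigma$. By compactness, for small $\varepsilon>0$ the set $O$ contains all points of $\overline{X'}\times\operatorname{supp}\rho$ at which $|g|\le\varepsilon$. Choose $k$ supported in $(0,\varepsilon)$, and put

$$H(s)=\int_s^\infty\kappa,\qquad\varphi_k(x)=\int H(g(x,z))\,\rho(z)\,dz .$$

Let $\zeta\in C_c^\infty(X')$ be nonnegative. The function $\psi=\zeta\rho\,\kappa(g)$ is Lipschitz, with compact support in $O$. Write $a=\partial_ug$ and $v=\nabla_zg$. Since $F(\nabla g)\cdot\nabla g=0$, almost everywhere in $O$ we have

$$F(\nabla g)\cdot\nabla\psi=\rho\,\kappa(g)\,a\,\partial_u\zeta-\zeta\,\kappa(g)\,a^2\,\frac{v\cdot\nabla\rho}{|v|^2}.$$

Consequently,

$$\int\varphi_k\,\partial_u^2\zeta\,dx=\int\rho\,\kappa(g)\,a\,\partial_u\zeta\,dy=-\int_O\psi\,d\operatorname{div}F(\nabla g)+\int_O\zeta\,\kappa(g)\,a^2\,\frac{v\cdot\nabla\rho}{|v|^2}\,dy .$$

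By Lemma 3.1 and $\kappa\le\frac32k$, the absolute value of this expression is at most

$$\frac1{\sigma^2}\int\zeta\rho\,\kappa(g)\,d\mu_u+\frac3{2\sigma}\int\zeta\,k(g)\,a^2\,|\nabla\rho|\,dy .$$

By (9) and Lemma 3.2, this is at most $\int\Psi_k\,\partial_u^2\zeta\,dx$. The continuous functions $\Psi_k\pm\varphi_k$ thus have nonnegative distributional second derivatives in every direction $u$, and so they are convex on $X'$.

Finally let $\varepsilon\to0$. Then $\varphi_k\to\varphi$ pointwise, and $|E_\lambda G_k-E_\lambda G|\le\varepsilon$. Hence $\Psi\pm\varphi$ are convex on every such $X'$, and therefore on $X$. □

**Remark 3.1** If $g_1,g_2$ are also $\Lambda$-Lipschitz in $x$, then so is $E_\lambda G$. For integrable $\omega$, the integral (8) then converges and $[\varphi]\le\Lambda\int\omega$. If $\rho$ has compact support, one can always choose $\omega$ with compact support.

**Example 3.1** Let $\xi$ be standard Gaussian, $\sigma\le2L$ and $\lambda=1/(L\sqrt m)$. Let $\rho'$ be the density of $\sqrt{1+2/m}\,\xi$. If $|w-z|\le m^{-1/2}$, then $|w|^2\le(1+1/m)|z|^2+2$, and hence

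$$\rho'(w)\ge e^{-2}e^{|z|^2/(6m)}\rho(z).$$

The right side of (7) is at most $L\sqrt m\,\sigma^{-2}(6+4|z|/\sqrt m)\rho(z)$. Since $6+4s\le9e^{s^2/6}$ and $9e^2<70$, the weight $\omega=70L\sqrt m\,\sigma^{-2}\rho'$ is admissible. The envelope is Lipschitz in $w$, so it is integrable against $\omega$. This proves (3).

The constants may also vary with $z$.

**Corollary 3.1** *Let $\rho$ be locally Lipschitz. Suppose that, for each $j\in\mathbb Z^m$, the function $g$ is $(L_j,\Lambda_j)$-DC on $X\times Z_j$ and has slope at least $\sigma_j\le L_j$ at its zeros in that set. Then, with $C$ depending only on $m$,*

$$[\varphi]\le C\sum_jN_j^{(1)}\Lambda_jL_j\,\sigma_j^{-2}. \tag{10}$$

*In particular, $\varphi$ is DC if the series converges.*

*Proof* Extend the components from $X\times Z_j$ as in Section 2.1. Apply Theorem 3.1 to the weight $\chi(\cdot-j)\rho$ with $\lambda=1/L_j$. For $\omega$ one can take $CN_j^{(1)}L_j\sigma_j^{-2}$ times a fixed bump function translated to $j$. Remark 3.1 and (5) give the result. □

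In Section 4 we also need weights that depend on the decision.

**Corollary 3.2** *Let $C_0\ge1$, and let $f$ and $r$ be $(C_0,\Lambda)$-DC on $X\times\mathbb R^m$. Assume that $f$ has slope at least $1/C_0$ at its zeros, and that $|z|\le1$ and $0\le r\le1$ on $\{f\le0\}$. Then*

$$\Big[\,x\mapsto\int_{\{z:\,f(x,z)\le0\}}r(x,z)\,dz\Big]\le C(m,C_0)\,\Lambda .$$

*Proof* The integral is the volume of the set of $(z,s)\in\mathbb R^{m+1}$ at which $\max\{f,s-r,-s\}\le0$. This maximum is $(C(m,C_0),3\Lambda)$-DC. With respect to $(z,s)$, it has slope at least $1/C_0$ at its zeros. Apply Theorem 3.1 and Remark 3.1, taking for $\rho$ a fixed bump function equal to $1$ on $\mathbb B\times[0,1]$. □

## 4 Arbitrary DC Constraints

We now drop the slope condition. At each accuracy $\varepsilon=2^{-k}$, we cover the space by tiles on which $g_1$ and $g_2$ are within $\varepsilon$ of a single cutting plane. Where the slope of the perturbed constraint is large for the tile, Corollary 3.2 applies. Elsewhere we pass to the next accuracy. We then show that the resulting controls are summable for most $(c,t)$.

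In Sections 4.1 and 4.2, the functions $g_1,g_2$ are convex and $1$-Lipschitz on $\mathbb R^d$. Constants $C$ depend only on $n$, $m$ and any indicated subscript.

### 4.1 Tiling the space

Let $\Gamma=g_1+g_2+\frac12|\cdot|^2$, and define

$$\Delta_y(h)=\Gamma(y+h)+\Gamma(y-h)-2\Gamma(y),\qquad M_\varepsilon(y)=\{h:\Delta_y(h)\le\varepsilon\}.$$

The function $\Delta_y$ is convex and even, and $|h|^2\le\Delta_y(h)\le4|h|+|h|^2$. So $M_\varepsilon(y)$ is a symmetric convex body, and for $0<\varepsilon\le1$,

$$\tfrac\varepsilon5\,\mathbb B\subseteq M_\varepsilon(y)\subseteq\sqrt\varepsilon\,\mathbb B,\qquad M_\varepsilon(y)\subseteq M_{2\varepsilon}(y)\subseteq2M_\varepsilon(y). \tag{11}$$

If $f$ is one of $g_1,g_2,\Gamma$ and $s\in\partial f(y)$, then

$$0\le f(y+h)-f(y)-s\cdot h\le\varepsilon\qquad\text{for all }h\in M_\varepsilon(y). \tag{12}$$

Indeed, the middle expression is nonnegative, and its values at $h$ and $-h$ add up to at most $\Delta_y(h)$.

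**Lemma 4.1** *Let $0<\varepsilon\le1$ and write $M=M_\varepsilon$.*

*i) If $y'\in y+\frac18M(y)$, then $\frac14M(y)\subseteq M(y')\subseteq4M(y)$.*

*ii) For every $R>0$, $\ \int_{|y|\le R}(\operatorname{vol}M(y))^{-1}dy\le C_R\,\varepsilon^{-d/2}$.*

*Proof* i) Suppose that $y'-y$ and $h$ lie in $\frac12M(y)$. Applying (12) at the points $y'$ and $y'\pm h$ gives $\Delta_{y'}(h)\le2\varepsilon$. By (11), $\frac14M(y)\subseteq M(y')$. If moreover $y'-y\in\frac18M(y)$, it follows that $y-y'\in\frac12M(y')$, and we can exchange the roles of the two points.

ii) Let $D=\partial_\varepsilon\Gamma(y)$ be the $\varepsilon$-subdifferential, and fix $s\in\partial\Gamma(y)$. Let $h$ be a boundary point of $M(y)$. After possibly replacing $h$ by $-h$, we have $\Gamma(y+h)-\Gamma(y)-s\cdot h\ge\varepsilon/2$. The formula for the support function of $D$ [27, Theorem XI.2.1.1] gives

$$\max_{s'\in D}\,(s'-s)\cdot h=\inf_{\tau>0}\frac{\Gamma(y+\tau h)-\Gamma(y)-\tau s\cdot h+\varepsilon}{\tau}\ge\frac\varepsilon2 .$$

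Here the quotient is at least $\varepsilon$ for $\tau\le1$, and at least $\varepsilon/2$ for $\tau\ge1$ by convexity. Thus $D-D$ contains $\frac\varepsilon2M(y)^\circ$, where $^\circ$ denotes the polar body.

By John's ellipsoid theorem [28], $\operatorname{vol}(D-D)\le C\operatorname{vol}D$ and $\operatorname{vol}M(y)\operatorname{vol}M(y)^\circ\ge1/C$. Therefore

$$\int_{|y|\le R}\frac{dy}{\operatorname{vol}M(y)}\le C\varepsilon^{-d}\operatorname{vol}\{(y,s):|y|\le R,\ s\in\partial_\varepsilon\Gamma(y)\}.$$

For $(y,s)$ in the last set, $w=y+s$ satisfies $|w|\le C_R$. Let $y'$ be the proximal point of $\Gamma$ at $w$, so that $s'=w-y'\in\partial\Gamma(y')$. Adding the two subgradient inequalities gives

$$|y-y'|^2=(s-s')\cdot(y'-y)\le\varepsilon .$$

For each $w$, the point $y$ thus lies in a ball of radius $\sqrt\varepsilon$. As $(y,s)\mapsto(y,w)$ preserves volume, the set has volume at most $C_R\varepsilon^{d/2}$. □

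Let $\varepsilon_k=2^{-k}$ for $k\ge0$, and $\theta=1/(4000\sqrt d)$. For each $k$, choose a maximal family of pairwise disjoint sets of the form $y+\theta M_{\varepsilon_k}(y)$. It is countable. With each member we associate a *tile $T$ of level $k$*, as follows.

Let $y_T=(x_T,z_T)$ be its centre and $M_T=M_{\varepsilon_k}(y_T)$. John's theorem provides a linear map $A_T$ with

$$100\,A_T\mathbb B\subseteq M_T\subseteq100\sqrt d\,A_T\mathbb B .$$

Composing $A_T$ on the right with an orthogonal map, we may assume that it maps the subspace $\mathbb R^m$ onto itself. Let $D_T$ be its restriction to $\mathbb R^m$. By (11),

$$\|A_T\|\le\sqrt{\varepsilon_k}/100,\qquad\|A_T^{-1}\|\le C/\varepsilon_k . \tag{13}$$

We use the local coordinates $h=(\tilde x,\tilde z)=A_T^{-1}(y-y_T)$. Here $\tilde x$ depends only on $x$, and for fixed $x$ we have $dz=|\det D_T|\,d\tilde z$. The tile is the open set

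$$T=\{\vartheta_T<0\},\qquad\vartheta_T(y)=|\tilde x|+|\tilde z|-1 .$$

This shape is chosen because $\vartheta_T$ has slope at least $1$ with respect to $\tilde z$ at every point. We call two tiles *neighbours* if their closures meet and their levels differ by at most one.

**Lemma 4.2**

*i) The tiles of level $k$ cover $\mathbb R^d$, and at most $C_R\,\varepsilon_k^{-d/2}$ of them meet $R\,\mathbb B$.*

*ii) Each tile has at most $C$ neighbours. If $T,T'$ are neighbours, then $\|A_{T'}^{-1}A_T\|\le C$, and hence $\|D_{T'}^{-1}D_T\|\le C$.*

*Proof* Note that $y_T+20\theta M_T\subseteq T$ and $\overline T\subseteq y_T+\frac1{100}M_T$.

i) Given $y$, maximality provides a tile $T$ of level $k$ such that $y+\theta M_{\varepsilon_k}(y)$ meets $y_T+\theta M_T$. Applying Lemma 4.1 i) twice, through a common point, gives $M_{\varepsilon_k}(y)\subseteq16M_T$. So $y\in y_T+17\theta M_T\subseteq T$.

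By Lemma 4.1 i) again, the integral of $1/\operatorname{vol}M_{\varepsilon_k}$ over each of the disjoint sets $y_T+\theta M_T$ is at least $(\theta/4)^d$. Lemma 4.1 ii), with radius $R+2$, gives the count.

ii) Comparing through a common point of the closures and using (11), we get $\frac1{32}M_T\subseteq M_{T'}\subseteq32M_T$. This gives the norm bound. For the neighbours $T'$ of any one level, the sets $y_{T'}+\frac\theta{32}M_T$ are disjoint and contained in $y_T+2M_T$. This bounds their number. □

### 4.2 A local estimate

For a Borel measure $\nu$ on $\mathbb R^{m+1}$, let $\|\nu\|_\alpha$ be the supremum of $\nu(B)/\delta^\alpha$ over all $\delta>0$ and all balls $B$ of radius $\delta$.

**Proposition 4.1** *Let $X$ be the open unit ball of $\mathbb R^n$. Let $r\in C^2(\mathbb R^m)$ be supported in $Z_0$, with $0\le r\le1$, $|\nabla r|\le1$ and $\|D^2r\|\le1$. Put*

$$g^{c,t}=g_1-g_2-c\cdot z-t,\qquad\phi_{c,t}(x)=\int_{\{z:\,g^{c,t}(x,z)\le0\}}r(z)\,dz .$$

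*There is a Borel function $W:\mathbb R^{m+1}\to[0,\infty]$ such that $[\phi_{c,t}]\le C(1+W(c,t))$ for all $(c,t)$, and*

$$\int W\,d\nu\le C_\alpha\|\nu\|_\alpha\qquad\text{for every }\alpha>n+2\text{ and every }\nu .$$

*Proof* If $|c|>4$, then $g^{c,t}/|c|$ is $(2,1)$-DC and has slope at least $1/2$ everywhere. Theorem 3.1 gives $[\phi_{c,t}]\le C$, and we set $W(c,t)=0$. From now on $|c|\le4$, so that $g^{c,t}$ is $6$-Lipschitz.

*Step 1: the constraint on one tile.* Let $T$ have level $k$, and write $\varepsilon=\varepsilon_k$. Fix $s_i\in\partial g_i(y_T)$, independently of $(c,t)$, and let $s_T$ be the $z$-component of $s_1-s_2$. By (12), the convex functions

$$\gamma_i(h)=\varepsilon^{-1}\big(g_i(y_T+A_Th)-g_i(y_T)-s_i\cdot A_Th\big)$$

take values in $[0,1]$ on $100\,\mathbb B$. They are therefore $\frac14$-Lipschitz on $2\mathbb B$. We have

$$\varepsilon^{-1}g^{c,t}(y)=\gamma_1(h)-\gamma_2(h)+b_T\cdot\tilde z+\ell_T(x),\qquad b_T=\varepsilon^{-1}D_T^{\mathsf T}(s_T-c), \tag{14}$$

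where $\ell_T$ is affine. As a function of $y$, the sum $b_T\cdot\tilde z+\ell_T(x)$ is $(6/\varepsilon)$-Lipschitz. By (13), $\ell_T$ is thus $C(1+|b_T|)/\varepsilon$-Lipschitz.

Call $T$ *bad* for $(c,t)$ if $k=0$, or if

$$|b_T|\le1\quad\text{and}\quad|g^{c,t}(y_T)|\le\sqrt\varepsilon . \tag{15}$$

Otherwise call it *good*. By (13), $|b_T|\le1$ holds at level $0$ as well.

If a good tile contains a zero of $g^{c,t}$, the second inequality in (15) holds by (13). So $|b_T|>1$, and (14) gives

$$|D_T^{\mathsf T}\nabla_zg^{c,t}|\ge\varepsilon/2\quad\text{almost everywhere on }T . \tag{16}$$

*Step 2: the function $W$.* Let $\mathcal T_k$ be the set of tiles of level $k$ that meet $X\times Z_0$. Define

$$W(c,t)=\sum_{k\ge1}\ \sum_{T\in\mathcal T_k\text{ bad for }(c,t)}\frac{|\det D_T|}{\varepsilon_k}.$$

This is a Borel function, since the conditions (15) are closed.

Let $T\in\mathcal T_k$ with $k\ge1$. The first condition in (15) confines $c$ to an ellipsoid. Its semi-axes are at least $\sqrt{\varepsilon_k}$ by (13), and their product is $\varepsilon_k^m/|\det D_T|$. So it can be covered by $C\varepsilon_k^{m/2}/|\det D_T|$ cubes of side $\sqrt{\varepsilon_k}$. Over each cube, the second condition confines $t$ to an interval of length $C\sqrt{\varepsilon_k}$, because $|z_T|\le C$. Hence

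$$\nu\{(c,t):T\text{ is bad}\}\le C_\alpha\|\nu\|_\alpha\,\frac{\varepsilon_k^{(m+\alpha)/2}}{|\det D_T|}.$$

By Lemma 4.2 i), $\mathcal T_k$ has at most $C\varepsilon_k^{-(n+m)/2}$ elements. Therefore

$$\int W\,d\nu\le C_\alpha\|\nu\|_\alpha\sum_{k\ge1}\varepsilon_k^{(\alpha-n-2)/2},$$

and the series converges for $\alpha>n+2$.

*Step 3: telescoping.* Fix $(c,t)$ with $W(c,t)<\infty$. For a Borel set $S\subseteq\mathbb R^d$, put

$$I_S(x)=\int_{\{z:\,(x,z)\in S,\ g^{c,t}(x,z)\le0\}}r(z)\,dz .$$

Let $U_k$ be the union of the bad tiles of level $k$. Then $I_{U_0}=\phi_{c,t}$. For $k\ge1$ we have $0\le I_{U_k}\le C\varepsilon_kW(c,t)$ on $X$. So at every point of $X$,

$$\phi_{c,t}=\sum_{k\ge0}\big(I_{U_k\setminus U_{k+1}}-I_{U_{k+1}\setminus U_k}\big). \tag{17}$$

Let $|k-k'|=1$, and enumerate the bad tiles of level $k$. For each such tile $T$, let $S_T$ be obtained from $T$ by removing the earlier tiles in the list and all bad tiles of level $k'$. The sets $S_T$ partition $U_k\setminus U_{k'}$, and $I_{S_T}=0$ on $X$ unless $T\in\mathcal T_k$. We claim that

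$$[I_{S_T}]\le C\,|\det D_T|/\varepsilon_k . \tag{18}$$

Each bad tile is used at most twice in (17), and level $0$ contributes at most $C$. By (5), the claim implies $[\phi_{c,t}]\le C(1+W(c,t))$.

*Step 4: proof of (18).* Write $\varepsilon=\varepsilon_k$, and use the variables $(x,\tilde z)$ associated with $T$. Let $\mathcal N$ be the set of removed tiles that are neighbours of $T$. Extend $\gamma_1,\gamma_2$ from $2\mathbb B$ to convex $\frac14$-Lipschitz functions on $\mathbb R^d$, and set

$$f=\max\Big\{\gamma_1(h)-\gamma_2(h)+b_T\cdot\tilde z+\ell_T(x),\ \ \vartheta_T,\ \ -\vartheta_{T'}\ \ (T'\in\mathcal N)\Big\}.$$

The set $\{f\le0\}$ lies in $\overline T$, where $|h|\le1$. It differs from $S_T\cap\{g^{c,t}\le0\}$ only within the boundary of $T$, whose section at every $x$ is a null set. Hence

$$I_{S_T}(x)=|\det D_T|\int_{\{\tilde z:\,f(x,\tilde z)\le0\}}r\,d\tilde z .$$

We check the hypotheses of Corollary 3.2. By Lemma 4.2 ii), the maximum has at most $C$ entries, and each $\vartheta_{T'}$ is convex and $C$-Lipschitz in $h$. Moreover, $|b_T|\le1$, and both $\tilde x$ and $\ell_T$ are $(C/\varepsilon)$-Lipschitz in $x$. So $f$ is $(C,C/\varepsilon)$-DC.

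On $\{|h|\le2\}$, the weight $r$ is the difference of $r+\frac12|h|^2$ and $\frac12|h|^2$, which are convex and $C$-Lipschitz in $h$. After extension, it too is $(C,C/\varepsilon)$-DC.

It remains to bound the slope of $f$ with respect to $\tilde z$ at a zero $y$. By Lemma 4.2 ii), the entries $\vartheta_T$ and $-\vartheta_{T'}$ have slope at least $1/C$ everywhere. Suppose that the first entry is active, so that $g^{c,t}(y)=0$. Some tile $T''$ of level $k'$ contains $y$, and it is a neighbour of $T$. If it were bad, it would belong to $\mathcal N$, and then $f(y)>0$. So $T''$ is good, and (16) holds on it. By Lemma 4.2 ii), the first entry has slope at least $1/C$ at $y$.

Corollary 3.2 now gives (18). □

### 4.3 Summing the local estimates: the generic result

**Theorem 4.1** *Let $g=g_1-g_2$, with $g_1,g_2$ convex on $X\times\mathbb R^m$. Let $\xi$ have a $C^2$ density, and assume the growth condition of order $n+3$. Then the set of $(c,t)\in\mathbb R^{m+1}$ for which*

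$$\varphi_{c,t}(x)=\mathbb P[g(x,\xi)\le c\cdot\xi+t]$$

*is not DC on $X$ has Hausdorff dimension at most $n+2$. In particular, if $m\ge n+2$, then $\varphi_{c,t}$ is DC on $X$ for almost every $(c,t)$.*

*Proof* The set $X$ is covered by the interiors of countably many closed balls contained in it. By Hartman's theorem, it suffices to treat one such ball. After rescaling $x$, we may take it to be the unit ball.

For each $j$ with $N_j^{(2)}>0$, apply Proposition 4.1 to convex $1$-Lipschitz extensions of $g_i(x,z+j)/L_j$ from $\mathbb B\times Z_0$, with the weight $r=\chi\,\rho(\cdot+j)/(C_1N_j^{(2)})$. Here $C_1$ is a sufficiently large constant depending only on $\chi$. Let $\phi^j$ and $W_j$ be the resulting functions, and put $\Theta_j(c,t)=(c,t+c\cdot j)/L_j$. Then

$$\varphi_{c,t}=C_1\sum_jN_j^{(2)}\phi^j_{\Theta_j(c,t)} .$$

The growth condition gives $\sum_jN_j^{(2)}<\infty$. By (5), $\varphi_{c,t}$ is therefore DC on the open unit ball whenever the Borel function

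$$W=\sum_jN_j^{(2)}\,W_j\circ\Theta_j$$

is finite at $(c,t)$.

Suppose that $\{W=\infty\}$ has dimension greater than $n+2$. Frostman's lemma [29, Theorem 8.8] then provides $\alpha\in(n+2,n+3)$ and a nonzero measure $\nu$, supported in this set, with $\|\nu\|_\alpha\le1$.

The preimage under $\Theta_j$ of a ball of radius $\delta$ is covered by $C(1+|j|)$ balls of radius $L_j\delta$. So the image $\nu_j$ of $\nu$ under $\Theta_j$ satisfies $\|\nu_j\|_\alpha\le C(1+|j|)L_j^{n+3}$. Proposition 4.1 and the growth condition give $\int W\,d\nu<\infty$, a contradiction. □

Neither the dimension bound nor the threshold $m\ge n+2$ can be improved, even if one asks only for local Lipschitz continuity.

**Proposition 4.2** *Let $\xi$ be standard Gaussian. For all $n,m\ge1$ there is a quadratic polynomial $g$ such that $\varphi_{c,t}$ fails to be locally Lipschitz on $\mathbb R^n$ for every $(c,t)$ in a linear subspace of dimension $\min\{m+1,n+2\}$.*

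*Proof* Let $l=\min\{m,n+1\}$, and consider all $(c,t)$ with $c_i=0$ for $i>l$.

If $l=1$, take $g=z_1^2-x_1$. Then $\varphi_{c,t}=\mathbb P[(\xi_1-c_1/2)^2\le s]$ with $s=x_1+t+c_1^2/4$. This grows like $\sqrt s$ as $s\downarrow0$.

If $l\ge2$, take $g=z_1z_2-x_1+\sum_{i=3}^lx_{i-1}z_i$. When $x_{i-1}=c_i$ for $3\le i\le l$, we have

$$\varphi_{c,t}(x)=\mathbb P[(\xi_1-c_2)(\xi_2-c_1)\le s],\qquad s=x_1+t+c_1c_2 .$$

For small $s>0$, the set $\{w\in(0,1)^2:w_1w_2\le s\}$ has area at least $s\log(1/s)$. So the increment of this probability between $0$ and $s$ is at least a positive constant times $s\log(1/s)$. □

## 5 Applications

### 5.1 Unions of polyhedra and the energy model

**Corollary 5.1** *Let $\rho$ be locally Lipschitz, with $\sum_j(1+|j|)N_j^{(1)}<\infty$. Then*

$$(A_l,b_l)_{l=1}^{\ell}\ \longmapsto\ \mathbb P\Big[\xi\in\bigcup_{l=1}^\ell\{z:A_lz\le b_l\}\Big]$$

*is locally DC on the set of coefficients for which no row of any $A_l$ vanishes.*

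*Proof* Let $X$ be a small ball of coefficients on which all rows have norm at least $\sigma>0$. Each function

$$a\cdot z-b=\big(a\cdot j-b+\tfrac14|a+z-j|^2\big)-\tfrac14|a-z+j|^2$$

is $(C,C(1+|j|))$-DC on $X\times Z_j$ and has slope at least $\sigma$. Here $C$ does not depend on $j$. The union is described by a minimum of maxima of these functions, so Corollary 3.1 applies. □

The summability assumption holds for Gaussian vectors and for Student vectors with more than one degree of freedom. If the coefficients are $C^1$ functions of a decision, the probability is thus locally Lipschitz and directionally differentiable. If they are DC functions, it is locally DC. Unlike [2], we need neither elliptical symmetry nor a condition on the mean. On the other hand, we require nonzero rows and a locally Lipschitz density.

**Example 5.1** (Example 1.1 revisited) On $\mathbb R^n\times Z_j$, each constraint of the energy model is $(Ce^{|j|},C)$-DC. The $z_1$-derivative of each reservoir constraint has absolute value $e^{z_1}$, and the $z_{\mathsf T+t}$-derivative of the $t$-th load constraint equals $1$. The maximum of all constraints therefore has slope at least $e^{-2-|j|}$ on this set. Gaussian decay makes the series (10) converge. The exact probability function of the model is thus DC on the whole decision space, without any cutting-plane approximation.

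### 5.2 Cutting-plane models

The decomposition is stable under approximation of the components.

**Proposition 5.1** *Let $g=g_1-g_2$ and $g^k=g_1^k-g_2^k$, $k\in\mathbb N$, satisfy the hypotheses of Theorem 3.1 with the same $\rho,L,\sigma,\lambda,x_0$ and the same integrable $\omega$. Assume that all components are $\Lambda$-Lipschitz in $x$, and that $g_i^k\to g_i$ pointwise. Then the associated functions satisfy $\varphi^k\to\varphi$ and $\Psi^k\to\Psi$ locally uniformly. Whenever $x_k\to x\in X$,*

$$\limsup_{k\to\infty}\partial^{\mathrm C}\varphi^k(x_k)\subseteq\partial(\Psi+\varphi)(x)-\partial\Psi(x).$$

*If $\Psi$ is differentiable at $x$, which holds for almost every $x$, then so is $\varphi$, and $\partial^{\mathrm C}\varphi^k(x_k)\to\{\nabla\varphi(x)\}$.*

*Proof* The components converge locally uniformly, and hence so do the envelopes. Dominated convergence gives $\Psi^k\to\Psi$ pointwise.

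Since $\nabla g=0$ almost everywhere on $\{g=0\}$, the slope condition implies that the zeros of $g$ in $X\times\operatorname{supp}\rho$ form a null set. Thus $\varphi^k(x)\to\varphi(x)$ for almost every $x$. By [30, Theorem 10.8], the convex functions $\Psi^k$ and $\Psi^k+\varphi^k$ converge locally uniformly to $\Psi$ and $\Psi+\varphi$.

We have $\partial^{\mathrm C}\varphi^k\subseteq\partial(\Psi^k+\varphi^k)-\partial\Psi^k$. So [30, Theorem 24.5] gives the inclusion, and shows that the sets $\partial^{\mathrm C}\varphi^k(x_k)$ are uniformly bounded. The last assertion follows from $\partial(\Psi+\varphi)+\partial(\Psi-\varphi)=2\partial\Psi$. □

Cutting-plane models built from subgradients of $g_1,g_2$ inherit $L$ and $\Lambda$, and their envelopes are values of convex quadratic programs. The uniform slope bound has to be checked separately. It holds locally in $x$, for large $k$, if $\rho$ has compact support and $\partial_zg_1\cap\partial_zg_2=\emptyset$ at the zeros of $g$. This follows from compactness and [30, Theorem 24.5].

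### 5.3 Value-at-risk

For $p\in(0,1)$, let $q_c(x)=\inf\{t:\varphi_{c,t}(x)\ge p\}$ be the value-at-risk of $g(x,\xi)-c\cdot\xi$. The next result is a counterpart of [13, 14] for continuous distributions.

**Proposition 5.2** *Let $g$ be as in (2), and let $\rho$ be continuous and positive. If $(x,t)\mapsto\varphi_{c,t}(x)$ is DC on $X\times\mathbb R$, then $q_c$ is DC on $X$ for every $p\in(0,1)$. If $\rho\in C^2$ and the growth condition of order $n+4$ holds, this is the case for all $c$ outside a subset of $\mathbb R^m$ of Hausdorff dimension at most $n+2$.*

*Proof* For the first assertion we may take $c=0$. Write $\Phi(x,t)=\varphi_{0,t}(x)$, fix $\bar x\in X$, and let $\bar t=q_0(\bar x)$. Since $\Phi$ is continuous and $0<p<1$, there are points $z^\pm$ with $g(\bar x,z^-)<\bar t<g(\bar x,z^+)$.

Choose $\delta>0$ such that, for $x$ near $\bar x$, the function $g(x,\cdot)$ passes from below $\bar t-\delta$ to above $\bar t+\delta$ along every sufficiently small translate of the segment $[z^-,z^+]$. Let $\bar t-\delta\le t<t'\le\bar t+\delta$. As $g$ is locally Lipschitz, each such segment meets $\{t<g(x,\cdot)\le t'\}$ in a set of length at least a fixed multiple of $t'-t$. By Fubini's theorem and the positivity of $\rho$, there is $\sigma>0$ with

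$$\Phi(x,t')-\Phi(x,t)\ge\sigma(t'-t).$$

In particular, $|q_0(x)-\bar t|<\delta/2$ for $x$ near $\bar x$.

Let $\rho_0$ be a bump function supported in $(\bar t-\delta,\bar t+\delta)$ and equal to $1$ on the middle half of this interval. Near $\bar x$,

$$\int_{\{t:\,\Phi(x,t)-p\le0\}}\rho_0(t)\,dt=q_0(x)+\text{constant}.$$

Extend the components of $\Phi-p$ as in Section 2.1, and apply Theorem 3.1 with $m=1$. It follows that $q_0$ is locally DC, and hence DC.

For the second assertion, apply Theorem 4.1 to $g(x,z)-s$, with the $n+1$ decision variables $(x,s)$. The exceptional set has the form $E\times\mathbb R$ and dimension at most $n+3$. By [29, Theorem 7.7], $E$ has dimension at most $n+2$. □

Exceptional values of $c$ do occur, so the results of [13, 14] do not extend to continuous distributions unconditionally.

**Example 5.2** Let $\xi$ be standard Gaussian in $\mathbb R^2$. Let $\psi$ be smooth and positive on $(0,\infty)$, with $\psi(2s)=4\psi(s)$ and $\psi=1$ on $[1,\frac32]$, and put $\psi(0)=0$. By scaling, $z\mapsto\psi(|z|)$ has a Lipschitz gradient. So

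$$g(x,z)=\min\{\psi(|z|),\ z_1+1-x\}$$

is DC on $\mathbb R\times\mathbb R^2$. The distribution function $F_0$ of $\psi(|\xi|)$ satisfies $F_0(t)\le Ct_+$ and jumps at each $t_k=4^{-k}$. For $(x,t)$ near the origin,

$$\mathbb P[g(x,\xi)\le t]=F_0(t)+\mathbb P[\xi_1\le x+t-1].$$

Take $p=\mathbb P[\xi_1\le-1]$. Then $q_0(0)=0$. For large $k$, the jump at $t_k$ makes $q_0=t_k$ on an open interval contained in $[-C't_k,0)$, with $C'$ independent of $k$. Hence there are points $x_k\uparrow0$ with $q_0'(x_k)=0$ and $q_0(x_k)\ge|x_k|/C'$. If $q_0$ were DC, both $q_0'(x_k)$ and $q_0(x_k)/x_k$ would converge to its left derivative at $0$. So $q_0$ is not DC.

## 6 Concluding Remarks

Under regularity and growth assumptions on the data, we have shown that the probability of a jointly DC constraint is DC in two situations. A slope condition yields an explicit decomposition. Without it, the conclusion holds outside a set of affine perturbations of dimension at most $n+2$, and this bound is sharp. In both situations, (1) is exactly a DC constraint. We have not addressed numerical questions. In particular, the component $\Psi+\varphi$ still requires evaluating $\varphi$, and the practical performance of DC algorithms based on (8) remains to be studied.

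## References

1. Prékopa, A.: Stochastic Programming. Kluwer, Dordrecht (1995)
2. van Ackooij, W., Javal, P., Pérez-Aros, P.: Derivatives of probability functions: unions of polyhedra and elliptical distributions. Set-Valued Var. Anal. **30**, 487–519 (2022)
3. Uryas'ev, S.: Derivatives of probability functions and some applications. Ann. Oper. Res. **56**, 287–311 (1995)
4. van Ackooij, W., Henrion, R.: Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions. SIAM J. Optim. **24**, 1864–1889 (2014)
5. Hantoute, A., Henrion, R., Pérez-Aros, P.: Subdifferential characterization of probability functions under Gaussian distribution. Math. Program. **174**, 167–194 (2019)
6. van Ackooij, W., Pérez-Aros, P., Soto, C.: Probability functions generated by set-valued mappings: a study of first order information. arXiv:2304.09932 (2023)
7. van Ackooij, W., Pérez-Aros, P.: Gradient formulae for nonlinear probabilistic constraints with non-convex quadratic forms. J. Optim. Theory Appl. **185**, 239–269 (2020)
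8. van Ackooij, W., Pérez-Aros, P.: Generalized differentiation of probability functions: parameter dependent sets given by intersections of convex sets and complements of convex sets. Appl. Math. Optim. **85** (2022)
9. van Ackooij, W., Morales-Poblete, D., Pérez-Aros, P., Villacís, D.: Approximating inequality systems within probability functions: studying implications for problems and consistency of first-order information. Optimization Online (2025)
10. Hong, L.J., Yang, Y., Zhang, L.: Sequential convex approximations to joint chance constrained programs: a Monte Carlo approach. Oper. Res. **59**, 617–630 (2011)
11. van Ackooij, W., Demassey, S., Javal, P., Morais, H., de Oliveira, W., Swaminathan, B.: A bundle method for nonsmooth DC programming with application to chance-constrained problems. Comput. Optim. Appl. **78**, 451–490 (2021)
12. Cui, Y., Liu, J., Pang, J.-S.: Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. arXiv:2203.00175 (2022)
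13. Wozabal, D.: Value-at-risk optimization using the difference of convex algorithm. OR Spectrum **34**, 861–883 (2012)
14. Nouiehed, M., Pang, J.-S., Razaviyayn, M.: On the pervasiveness of difference-convexity in optimization and statistics. Math. Program. **174**, 195–222 (2019)
15. Veselý, L., Zajíček, L.: Delta-convex mappings between Banach spaces and applications. Dissertationes Math. **289** (1989)
16. van Ackooij, W., Pérez-Aros, P., Soto, C., Vilches, E.: Inner Moreau envelope of nonsmooth conic chance constrained optimization problems. arXiv:2301.09803 (2023)
17. Colesanti, A., Hug, D.: Steiner type formulae and weighted measures of singularities for semi-convex functions. Trans. Amer. Math. Soc. **352**, 3239–3263 (2000)
18. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17**, 1–20 (1970)
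19. Arya, S., da Fonseca, G.D., Mount, D.M.: On the combinatorial complexity of approximating polytopes. Discrete Comput. Geom. **58**, 849–870 (2017)
20. Hörmander, L.: The Analysis of Linear Partial Differential Operators I. Springer, Berlin (1983)
21. Fu, J.H.G., Pokorný, D., Rataj, J.: Kinematic formulas for sets defined by differences of convex functions. Adv. Math. **311**, 796–832 (2017)
22. Falconer, K.J.: Hausdorff dimension and the exceptional set of projections. Mathematika **29**, 109–115 (1982)
23. Peres, Y., Schlag, W.: Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. Duke Math. J. **102**, 193–251 (2000)
24. Hartman, P.: On functions representable as a difference of convex functions. Pacific J. Math. **9**, 707–713 (1959)
25. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
26. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press (2000)
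27. Hiriart-Urruty, J.-B., Lemaréchal, C.: Convex Analysis and Minimization Algorithms II. Springer, Berlin (1993)
28. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, pp. 187–204. Interscience, New York (1948)
29. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press (1995)
30. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
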